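\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\floatname{algorithm}{Method}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dloc}{\mathcal{D}_{\mathrm{loc}}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[A Short Correctness Proof for Global Parabolic Approximation]
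{One Identity, Two Loops:\\ A Short Correctness Proof for\\ Global Parabolic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global parabolic (PARA) relaxations of mixed-integer nonlinear programs replace
a nonlinear function by a maximum of parabolas, each of which underestimates it
on the whole domain.
G\"o\ss{} (2026) computes such parabolas with two nested loops and proves one
correctness theorem for each loop.

We derive both theorems from the error formula of linear interpolation.
The theorem for the outer loop, originally proved in six cases, reduces to one
estimate that holds on the entire domain.
For the inner loop, a single limit settles feasible and infeasible inputs
together.

The method is unchanged and no assumption is added.
The admissible interval length doubles from $\eps/(3L)$ to $2\eps/(3L)$, where
$\eps$ is the tolerance and $L$ the Lipschitz constant.
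This is best possible for the parabolas in question.
\end{abstract}

\keywords{Mixed-Integer Nonlinear Programming, Relaxations,
Parabolic Approximation, Divided Differences}
\subjclass[2010]{90C11, 90C26, 90C30, 90C34}

\maketitle

\section{Introduction}
\label{sec:intro}

Global methods for mixed-integer nonlinear programming (MINLP) obtain their dual
bounds from relaxations.
After a factorable problem has been decomposed~\cite{mccormick}, much of this
task consists in underestimating univariate functions up to a tolerance
$\eps>0$.
Piecewise linear models achieve this with binary variables that select the
active piece.
The global parabolic (PARA) relaxations of G\"o\ss, Burlacu, and
Martin~\cite{gbm} need no such variables, because each of their quadratic
underestimators is valid on the whole domain.

Maxima of quadratic functions have also been used elsewhere.
They appear in the max-plus finite element method of Akian, Gaubert, and
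Lakhoua~\cite{agl}.
Bunin~\cite[Theorem~2]{bunin} approximates univariate Lipschitz functions by
maxima of concave parabolas, and Bal\'azs~\cite[Section~5.3]{balazs} gives
related bounds in several variables.

Whereas~\cite{gbm} finds the parabolas by mixed-integer linear programming,
G\"o\ss~\cite{goess} computes them one at a time.
An inner loop searches for a parabola that fits a given subinterval, and an
outer loop shortens the subinterval whenever this search fails.
The main theoretical result of~\cite{goess} is the correctness of this scheme,
and it has two parts.
First, the inner loop finds or converges to a suitable parabola if there is one,
and reports infeasibility if there is none~\cite[Theorem~3]{goess}.
Second, suitable parabolas exist on all sufficiently short
subintervals~\cite[Theorem~4]{goess}.

We give a short, self-contained proof of both parts.
The observation behind it is that an auxiliary function in~\cite{goess} is a
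second divided difference.
Written as a difference of two slopes, it has an evident bound that is valid
inside and outside the subinterval alike.
This bound yields the second part at once, and it supplies the convergence
needed in the first.
The tools are classical: the error formula of polynomial
interpolation, see~\cite{deboor}, and the convergence argument for cutting plane
methods~\cite{cheney,kelley}, carried over to semi-infinite programs
in~\cite{blankenship}.
The two loops, the parameterization of the parabolas, and the bounds on their
quadratic coefficient are due to~\cite{goess}.

Section~\ref{sec:prelim} fixes the notation and the problem.
Section~\ref{sec:main} states the two loops and proves the two theorems in full.
We compare the proofs with earlier ones in Section~\ref{sec:comparison} and
conclude in Section~\ref{sec:conclusion}.
Appendix~\ref{sec:appendix} records consequences for termination.

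\section{Preliminaries}
\label{sec:prelim}

We keep the symbols of~\cite{goess} so that the statements are easy to compare.

\subsection{Notation}
For $K\in\N$, let $[K]:=\{1,\dots,K\}$.
Throughout, $\D=[\lb x,\ub x]$ is an interval of length $\abs{\D}>0$, the
tolerance is $\eps>0$, and $f:\D\to\R$ is Lipschitz continuous with constant
$L>0$.
For $x,y\in\D$ with $x\neq y$, we write
\[
  f[x,y]:=\frac{f(x)-f(y)}{x-y}.
\]
We set $f[x,x]:=f'(x)$ if this derivative exists (one-sided at the ends
of~$\D$), and $f[x,x]:=0$ otherwise.
Thus, for all $x,y\in\D$,
\begin{equation}
  \label{eq:slopes}
  (x-y)\,f[x,y]=f(x)-f(y)
  \qquad\text{and}\qquad
  \abs{f[x,y]}\le L .
\end{equation}

\subsection{Mathematical Problem}
A PARA approximation of $f$ consists of parabolas $p_1,\dots,p_K$, i.e.,
polynomials of degree at most two, such that
\begin{equation}
  \label{eq:para}
  f-\eps\le\max_{k\in[K]}p_k\le f\qquad\text{on }\D .
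\end{equation}
To obtain one, it is enough to cover $\D$ by finitely many subintervals
$\Dloc=[\lb t,\ub t]$, $\lb t<\ub t$, and to find for each of them a parabola
$p(x)=ax^2+bx+c$ with
\begin{subequations}
\label{eq:local}
\begin{align}
  p(x)&\ge f(x)-\eps &&\text{for all }x\in\Dloc, \label{eq:approx}\\
  p(x)&\le f(x)      &&\text{for all }x\in\D.    \label{eq:under}
\end{align}
\end{subequations}
The method of~\cite{goess} searches only among the parabolas that satisfy
\begin{equation}
  \label{eq:ends}
  p(\lb t)=f(\lb t)-\eps
  \qquad\text{and}\qquad
  p(\ub t)=f(\ub t)-\eps .
\end{equation}
We call $p$, or its coefficient triple, a \emph{solution} on $\Dloc$ if both
\eqref{eq:local} and~\eqref{eq:ends} hold.
The interval $\Dloc$ may share one or both endpoints with $\D$.

\section{Verifying the Two Loops}
\label{sec:main}

Fix $\Dloc=[\lb t,\ub t]$ with length $\Delta:=\ub t-\lb t>0$, and define
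\[
  s(x):=\frac{(x-\lb t)f(\ub t)-(x-\ub t)f(\lb t)}{\Delta},
  \qquad
  q(x):=(x-\lb t)(x-\ub t).
\]
Here $s$ is the secant of $f$ over $\Dloc$.
The function $q$ is negative on $\inter(\Dloc)$ and positive outside $\Dloc$.
On $\D$, it satisfies $q\ge-\Delta^2/4$ and $\abs{q}\le\abs{\D}^2$.

Condition~\eqref{eq:ends} says that $p-s+\eps$ vanishes at $\lb t$ and $\ub t$.
Hence the parabolas satisfying it are exactly
\begin{equation}
  \label{eq:family}
  p(x;a):=s(x)-\eps+a\,q(x),\qquad a\in\R .
\end{equation}
The parameter $a$ is the quadratic coefficient, and $b$ and $c$ are affine
functions of it.
We call $a$ \emph{feasible} if $p(\,\cdot\,;a)$ is a solution.
Both theorems rest on the following form of the interpolation error formula.

\begin{lemma}[Error formula]
\label{lem:error}
Let $B(x):=\bigl(f[x,\ub t]-f[x,\lb t]\bigr)/\Delta$.
For all $x\in\D$ and $a\in\R$,
\[
  f(x)-p(x;a)=\eps+\bigl(B(x)-a\bigr)\,q(x)
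  \qquad\text{and}\qquad
  \abs{B(x)}\le\frac{2L}{\Delta}.
\]
\end{lemma}

\begin{proof}
The first part of~\eqref{eq:slopes} gives
\[
  B(x)\,q(x)
  =\frac{(x-\lb t)\bigl(f(x)-f(\ub t)\bigr)-(x-\ub t)\bigl(f(x)-f(\lb t)\bigr)}{\Delta}
  =f(x)-s(x),
\]
which is the identity by~\eqref{eq:family}.
The second part of~\eqref{eq:slopes} gives the bound.
\end{proof}

\subsection{Inner Loop}
\label{subsec:inner}

In this subsection, $f$ is continuously differentiable, as in~\cite{goess}.
A Lipschitz constant then exists automatically, and $B$ is continuous.

At $\lb t$ and $\ub t$, the constraints~\eqref{eq:local} hold for every $a$.
At all other points, set $A(x):=B(x)+\eps/q(x)$.
Dividing the identity of Lemma~\ref{lem:error} by $q(x)$ turns each constraint
into a bound on $a$:
\begin{subequations}
\label{eq:cuts}
\begin{align}
  p(x;a)-f(x)\le0      &\iff a\le A(x), && x\in\D\setminus\Dloc, \label{eq:cut1}\\
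  p(x;a)-f(x)\le0      &\iff a\ge A(x), && x\in\inter(\Dloc),    \label{eq:cut2}\\
  f(x)-\eps-p(x;a)\le0 &\iff a\le B(x), && x\in\inter(\Dloc).    \label{eq:cut3}
\end{align}
\end{subequations}
Since $B=(f-s)/q$ at these points, $A$ and $B$ are the functions of the same
name in~\cite[Lemma~1]{goess}.

For a given $a$, let $v_1,v_2,v_3$ be the suprema of the leftmost expressions in
\eqref{eq:cut1}, \eqref{eq:cut2}, \eqref{eq:cut3} over the respective sets, and
let $x^1,x^2,x^3$ be any maximizers.
These sets need not be closed.
However, the three expressions are continuous and nonpositive at $\lb t$
and~$\ub t$, so $x^i$ exists whenever $v_i>0$.
If some $x^i$ does not exist, the corresponding term below is omitted, and
$\sup\emptyset=-\infty$.

Method~\ref{alg:inner} is the inner loop of~\cite{goess} with its update written
out.
It keeps a range for $a$, tests the upper end, and tightens the range by the
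bounds at $x^1,x^2,x^3$.
Its start value is the smaller of the two limits of $B$ at the ends of $\Dloc$,
as in~\cite[Remark~2]{goess}.

\begin{algorithm}[ht]
\caption{Inner loop of~\cite{goess}.}
\label{alg:inner}
\begin{algorithmic}[1]
  \Require A subinterval $\Dloc=[\lb t,\ub t]\subseteq\D$ with $\lb t<\ub t$.
  \Ensure A solution on $\Dloc$ or ``Infeasible''.
  \State $\lb a_0\gets-\infty$, \ $\ub a_0\gets\min\{B(\lb t),B(\ub t)\}$, \ $l\gets0$.
  \While{$\lb a_l\le\ub a_l$}
    \State For $a=\ub a_l$, compute $x^1,x^2,x^3$ and $V_l\gets\max\{v_1,v_2,v_3\}$.
    \If{$V_l\le0$}
      \State \Return $p(\,\cdot\,;\ub a_l)$.
    \EndIf
    \State $\lb a_{l+1}\gets\max\{\lb a_l,A(x^2)\}$, \
           $\ub a_{l+1}\gets\min\{\ub a_l,A(x^1),B(x^3)\}$. \label{step:update}
    \State $l\gets l+1$.
  \EndWhile
  \State \Return ``Infeasible''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Method~\ref{alg:inner}]
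\label{thm:inner}
Let $f$ be continuously differentiable.
If $\Dloc$ admits a solution, then Method~\ref{alg:inner} returns a solution or
its coefficient triples converge to one.
If $\Dloc$ admits none, then the method returns ``Infeasible'' after finitely
many iterations.
\end{theorem}

\begin{proof}
Every feasible $a$ lies in all ranges $[\lb a_l,\ub a_l]$.
This follows from~\eqref{eq:cut3} and the continuity of $B$ for $l=0$, and
from~\eqref{eq:cuts} for the updates.
Hence the answer ``Infeasible'' is always correct.
So is a returned parabola, because $V_l\le0$ is equivalent to~\eqref{eq:local}.
Both claims therefore follow once we show that \emph{every infinite run
converges to a solution}.

In such a run, the sequence $(\ub a_l)_l$ is non-increasing.
Each term is a value of $B$, or a value of $A$ outside $\Dloc$, where $A>B$.
Thus $\ub a_l\ge-2L/\Delta$ by Lemma~\ref{lem:error}, and $\ub a_l$ converges to
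some $a^\star\in\R$.

In iteration $l$, choose $i$ with $v_i=V_l>0$.
The coefficient $\ub a_l$ violates the corresponding constraint at $x^i$ by
$V_l$.
After Step~\ref{step:update}, every element of the new range satisfies this
constraint by~\eqref{eq:cuts}.
As the loop continues, $\ub a_{l+1}$ is such an element.
Therefore
\begin{equation}
  \label{eq:step}
  V_l\le\abs{p(x^i;\ub a_l)-p(x^i;\ub a_{l+1})}
     \le\abs{\D}^2\,(\ub a_l-\ub a_{l+1})\longrightarrow0 .
\end{equation}
Since $p(\,\cdot\,;\ub a_l)$ violates no constraint in~\eqref{eq:local} by more
than $V_l$, the limit $p(\,\cdot\,;a^\star)$ satisfies all of them.
\end{proof}

\subsection{Outer Loop}
\label{subsec:outer}

The outer loop covers $\D$ from left to right.
It offers the whole uncovered part to the inner loop and shortens this interval
after each rejection.
Method~\ref{alg:outer} states it with the rule implemented in~\cite{goess},
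which multiplies the length by a fixed factor $\lambda$.

\begin{algorithm}[ht]
\caption{Outer loop of~\cite{goess}.}
\label{alg:outer}
\begin{algorithmic}[1]
  \Require The domain $\D=[\lb x,\ub x]$, a tolerance $\eps>0$, a factor $\lambda\in(0,1)$.
  \Ensure Parabolas satisfying~\eqref{eq:para}.
  \State $k\gets1$, \ $t_0\gets\lb x$, \ $t_1\gets\ub x$.
  \While{$t_{k-1}<\ub x$}
    \State Run Method~\ref{alg:inner} on $\D_k=[t_{k-1},t_k]$.
    \If{the answer is ``Infeasible''}
      \State $t_k\gets t_{k-1}+\lambda(t_k-t_{k-1})$.
    \Else
      \State Keep the parabola as $p_k$, then set $t_{k+1}\gets\ub x$ and $k\gets k+1$.
    \EndIf
  \EndWhile
  \State \Return $p_1,\dots,p_{k-1}$.
\end{algorithmic}
\end{algorithm}

What has to be shown is that short intervals are never rejected.
By Theorem~\ref{thm:inner}, this means that they admit a solution.
The next statement is~\cite[Theorem~4]{goess} with the hypothesis
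$\Delta\le\eps/(3L)$ weakened by a factor of two.
It involves neither differentiability nor the rule for shortening.

\begin{theorem}[Correctness of Method~\ref{alg:outer}]
\label{thm:outer}
Let $f:\D\to\R$ be Lipschitz continuous with constant $L>0$, and let
$0<\Delta\le2\eps/(3L)$.
Then $a=-4L/\Delta$ is feasible on every subinterval $\Dloc$ of length $\Delta$.
In particular, if $K=\abs{\D}/\Delta\in\N$ and $\D_1,\dots,\D_K$ divide $\D$
into intervals of length $\Delta$, there are parabolas $p_k$, $k\in[K]$, with
quadratic coefficient $-4L/\Delta$ such that $p_k\ge f-\eps$ on $\D_k$ and
$p_k\le f$ on~$\D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:error}, we have $f-p(\,\cdot\,;a)=\eps+(B-a)\,q$ with
$0\le B-a\le6L/\Delta$.
On $\Dloc$ we have $q\le0$, which gives~\eqref{eq:approx}.
On all of $\D$ we have $q\ge-\Delta^2/4$, and so
\[
  f-p(\,\cdot\,;a)\;\ge\;\eps-\frac{6L}{\Delta}\cdot\frac{\Delta^2}{4}
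  \;=\;\eps-\frac32L\Delta\;\ge\;0,
\]
which is~\eqref{eq:under}.
\end{proof}

\begin{remark}
\label{rem:constants}
Let $m$ be the midpoint of $\Dloc$ and $f(x)=L\abs{x-m}$.
Then $f(m)-p(m;-4L/\Delta)=\eps-\frac32L\Delta$, so the first claim of
Theorem~\ref{thm:outer} fails for $\Delta>2\eps/(3L)$.
For the flatter choice $a=-2L/\Delta$, we have $0\le B-a\le4L/\Delta$, and the
same proof shows feasibility for all $\Delta\le\eps/L$.
\end{remark}

\section{Comparison of Proof Techniques}
\label{sec:comparison}

The only earlier correctness proof for the method that we know of is the one
in~\cite{goess}.
We discuss it first and then turn to a different construction of parabolas.

\subsection{The Original Proofs}
For the outer loop, \cite[Appendix~A.2]{goess} checks three properties
separately: approximation on $\Dloc$, underestimation on $\Dloc$, and
underestimation outside $\Dloc$.
Each is split into a left and a right case.
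The first property uses two asymmetric expressions for $B$, one for each half
of~$\Dloc$.
The second uses direct estimates of the parabola, and the third compares $p'$
with $f'$.
The symmetric expression in Lemma~\ref{lem:error} bounds $B$ from both sides on
all of $\D$.
This removes the six cases as well as the derivatives.

For the inner loop, \cite[Appendix~A.1]{goess} bounds the iterates from below by
means of a feasible coefficient.
It proves convergence by two arguments by contradiction, one for~\eqref{eq:cut1}
and one for~\eqref{eq:cut3}, and treats infeasible inputs by a third argument.
An estimate of the type~\eqref{eq:step} is already used there, and it is the
usual one for cutting planes~\cite{cheney,kelley,blankenship}.
The saving here is that the lower bound $-2L/\Delta$ does not presuppose
feasibility.
One direct limit then covers all three types of constraints, and infeasible
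inputs need no argument of their own.

\subsection{Parabolas Centered at the Midpoint}
The parabolas of Bunin~\cite{bunin} have their vertex on the graph of $f$ above
the midpoint $m$ of a subinterval.
They are not global underestimators in general, but lowering the vertex repairs
this.
For instance,
\[
  \tilde p(x)=f(m)-\frac{L\Delta}{16}-\frac{4L}{\Delta}(x-m)^2
\]
satisfies $\tilde p(x)\le f(m)-L\abs{x-m}\le f(x)$ by the inequality of
arithmetic and geometric means, and $f-\tilde p\le\frac{25}{16}L\Delta$ on
$\Dloc$.
This is another short route to parabolas with~\eqref{eq:local}.
However, $\tilde p$ usually violates~\eqref{eq:ends}, so it lies outside the
family that Method~\ref{alg:inner} searches.
It therefore does not show that short intervals are accepted, which is the role
of the theorem in the correctness proof.
Theorem~\ref{thm:outer}, like the proof in~\cite{goess}, provides a parabola
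within that family, and it needs only the identity that already describes the
inner loop.

\section{Conclusion}
\label{sec:conclusion}

Both correctness theorems of~\cite{goess} follow from the identity
$f-p=\eps+(B-a)q$ and the bound $\abs{B}\le2L/\Delta$.
The identity converts the constraints into bounds on the quadratic coefficient.
The bound makes the iterates of the inner loop converge and shows that short
intervals are accepted.
The argument is univariate, and we make no claim about the paraboloids in
several variables considered in~\cite{gbm}.

\appendix

\section{Termination and Number of Parabolas}
\label{sec:appendix}

The results of this appendix are not needed for the two theorems.
Theorem~\ref{thm:inner} allows the inner loop to reach a solution only in the
limit, and~\cite{goess} appeals to finite numerical precision to conclude that
the outer loop stops.
We give two precise versions of this conclusion.

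\begin{corollary}
Let $f$ be continuously differentiable and $\lambda\in(0,1)$.
\begin{itemize}
  \item[(a)] If an infinite run of Method~\ref{alg:inner} is regarded as
  returning its limit, then Method~\ref{alg:outer} stops after finitely many
  calls.
  It returns at most $\lceil L\abs{\D}/(\lambda\eps)\rceil$ parabolas, and they
  satisfy~\eqref{eq:para}.
  \item[(b)] Run both methods with $\eps/2$ in place of $\eps$, replace the test
  $V_l\le0$ by $V_l\le\eps/4$, and subtract $\eps/4$ from each returned
  parabola.
  Then both loops are finite.
  They produce at most $\lceil 2L\abs{\D}/(\lambda\eps)\rceil$ parabolas, which
  satisfy~\eqref{eq:para} for the original $\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{thm:inner} and Remark~\ref{rem:constants}, only intervals
longer than $\eps/L$ are rejected.
Hence each $t_k$ is shifted finitely often.
An accepted interval that does not end at $\ub x$ arises from a rejected one, so
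it is longer than $\lambda\eps/L$.
Thus the number $K$ of accepted intervals is finite and satisfies
$(K-1)\lambda\eps/L<\abs{\D}$.
These intervals cover $\D$, and so~\eqref{eq:local} implies~\eqref{eq:para}.

(b) The answer ``Infeasible'' remains correct for the tolerance $\eps/2$.
An infinite inner run would have $V_l>\eps/4$ for all $l$, which
contradicts~\eqref{eq:step}.
The count in~(a) therefore applies with $\eps/2$.
An accepted parabola satisfies $p\le f+\eps/4$ on $\D$ and $p\ge f-3\eps/4$ on
$\Dloc$, so $p-\eps/4$ satisfies~\eqref{eq:local}.
\end{proof}

\end{document}
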